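# Closure of order parameters and exact relaxation exponents in the quantum Monte Carlo dynamics of infinite-range spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of the Suzuki–Trotter representation of $N$ spins in a uniform transverse field, with an energy that is an arbitrary function of the total magnetization. The number $M$ of Trotter slices is assumed to exceed an explicit polynomial threshold. We prove that, up to factors polynomial in $M$, the dynamics closes on three order parameters: the smallest slice magnetization, the largest slice magnetization and the total spin. From any initial state, equipartitioning holds for these parameters to any fixed accuracy outside a set of times of polynomial length. Every slow relaxation rate agrees within a polynomial factor with that of an explicit three-dimensional random walk.

For a continuous energy density, fixed temperature and field, and $\log M=o(N)$, we obtain the exact exponent of the relaxation time. It is the exponent of thermally assisted tunnelling predicted by instanton calculations. For $C^2$ energy densities the static approximation gives this exponent above an explicit temperature; for the ordered Curie–Weiss model it fails at low temperature. When the exponent is positive, it is also a lower bound on the relaxation exponent of the Chen–Kastoryano–Gilyén quantum Gibbs sampler with single-spin couplings. With site-dependent longitudinal fields, as in image restoration, we prove equipartitioning for the larger set of all $M$ slice magnetizations.

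## 1. Introduction

The cost of Bayesian inference or optimization by a Markov chain is set by the relaxation time of the chain. Quantum annealing [1] aims to shorten this time by tunnelling. On a classical computer it is usually simulated by quantum Monte Carlo (QMC), a stochastic dynamics for the classical system given by the Suzuki–Trotter decomposition [2]. One would like to know how fast this dynamics relaxes, and how it compares with a quantum system in a heat bath.

For classical infinite-range models, dynamical replica theory [3] reduces the master equation to equations for a few order parameters. Its central assumption is *equipartitioning*: the system is in equilibrium within each subshell on which the order parameters are fixed. Inoue [4] carried this programme over to QMC and closed the equations by the static approximation, in which all Trotter slices have the same magnetization. The approach was developed in [5, 6], and [6] presents it as a proxy for the relaxation of an open quantum system. These works do not prove that a bounded number of order parameters suffices.

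Escape from a metastable state has been treated separately. Isakov *et al* [7] and Jiang *et al* [8] argued that, in infinite-range models, QMC escapes at the rate of thermally assisted tunnelling [9]; see [10] for continuous variables. Their argument applies Kramers' theory to one saddle point in path space. It does not exclude other bottlenecks, and in other models such bottlenecks make QMC exponentially slower than the quantum system [11, 12]. Rigorous polynomial bounds for QMC are known for the spike cost function [13, 14], and Kramers' law is known for related stochastic partial differential equations [15]. On the quantum side, the Gibbs sampler of [16] is known to be exponentially slow for the Curie–Weiss model at low temperature and weak field [17]. For the two-dimensional Ising model its gap has been bounded below by comparison with a path-space dynamics [18].

In this paper we solve the closure problem, up to polynomial factors, for an arbitrary function of the magnetization in a uniform transverse field and sufficiently many Trotter slices. We assume neither ferromagnetism nor spin-reversal symmetry, and the temperature is arbitrary. The static approximation identifies the smallest and the largest slice magnetization. We show that it is enough to keep these two apart and to add the total spin. The proof uses canonical paths [19] built from the mountain climbing theorem [20].

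Section 2 proves equipartitioning and reduces the master equation to a walk of the three order parameters. Section 3 takes the thermodynamic limit for continuous energy densities at fixed temperature, proves the tunnelling formula and tests the static approximation. Section 4 gives a one-sided comparison with a quantum Gibbs sampler, and Section 5 concludes. The longer derivations are in the appendices.

## 2. The model system and formulation

Let $\hat x=\sum_i(1+\sigma_i^z)/2$ count the up spins, and consider

$$H=V(\hat x)-\sum_{i=1}^Nh_i\sigma_i^z-\Gamma\sum_{i=1}^N\sigma_i^x,\qquad\Gamma>0, \tag{1}$$

where $V$ is any real function on $\{0,\dots,N\}$. A quadratic $V$ with random $h_i$ gives the image restoration model of [4]. A uniform field can be absorbed in $V$. **We take $h_i=0$ everywhere except in Section 2.1 and in Theorem 1(a) and its proof.**

### 2.1. The Glauber dynamics and its relaxation rates

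Let $\beta$ be the inverse temperature. Put $\delta=\beta/M$, $\tau=\delta\Gamma$ and $\theta=\tanh\tau$. A microscopic state is an array $\sigma_i(k)=\pm1$ with $k\in\mathbb Z_M$. Let $X_k$ be the number of up spins in slice $k$. We call $X=(X_k)$ the *loop* of $\sigma$. The Suzuki–Trotter measure is

$$\mu(\sigma)\propto\prod_k e^{-\delta V(X_k)}\prod_{i,k}e^{\delta h_i\sigma_i(k)}\,\theta^{\mathbf 1[\sigma_i(k)\ne\sigma_i(k+1)]}. \tag{2}$$

We assume throughout that

$$M\ge\max\Big\{100N^2(1+\beta\Gamma)^2,\ \ \beta\max|V|,\ \ \beta\max_i|h_i|,\ \ (\beta\Gamma)^{-1}\Big\}. \tag{3}$$

We write $A\lesssim A'$ if $A\le M^CA'$ for an absolute constant $C$, and $A\asymp A'$ if this holds in both directions. By (3), flipping one spin changes $\mu$ by a factor $\asymp1$.

In the Glauber dynamics, $\sigma$ jumps to each single-flip neighbour $\sigma'$ at rate $\mu(\sigma')/(\mu(\sigma)+\mu(\sigma'))$. This is the dynamics of [4], with both adjacent slices included in the local field as in [6]. Its Dirichlet form is

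$$\mathcal E(g)=\sum_{\sigma\sim\sigma'}\frac{\mu(\sigma)\mu(\sigma')}{\mu(\sigma)+\mu(\sigma')}\,(g(\sigma)-g(\sigma'))^2\le NM\|g\|^2,$$

where the sum is over unordered pairs and the norm is that of $L^2(\mu)$. Let $0=\lambda_0<\lambda_1\le\cdots$ be its eigenvalues, and let $t_{\rm rel}=1/\lambda_1$. Since $\log(1/\min\mu)\lesssim1$, the worst-case mixing time is $\asymp t_{\rm rel}$.

Write $X\sim X'$ if two loops differ by a *unit move*, that is, by one unit in one slice. In that case $\mu(X)\asymp\mu(X')$, and every state with loop $X$ has between $1$ and $N$ neighbours with loop $X'$. For functions of the loop we therefore have

$$\mathcal E(g)\asymp\sum_{X\sim X'}\min\{\mu(X),\mu(X')\}\,(g(X)-g(X'))^2. \tag{4}$$

### 2.2. The order parameters

The Hilbert space splits into sectors of total spin $N/2-j$, with $0\le j\le N/2$. Sector $j$ has multiplicity

$$d_j=\binom{N+1}{j}\frac{N+1-2j}{N+1}.$$

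In this sector $\hat x$ takes the values $j,\dots,N-j$. The operator $\sum_i\sigma_i^x$ is a tridiagonal matrix $A_j$ with zero diagonal and

$$A_j(x,x+1)=t_j(x)=\sqrt{(x+1-j)(N-j-x)}\in[1,N].$$

Taking the trace sector by sector gives

$$\mu(X)\propto\sum_jW_j(X),\qquad W_j(X)=d_j\prod_ke^{-\delta V(X_k)}\,e^{\tau A_j}(X_k,X_{k+1}),$$

with $W_j(X)=0$ unless $X$ stays in $[j,N-j]$. All terms are nonnegative. We may therefore attach to each state $\sigma$ a random label $j$, drawn with probability proportional to $W_j(X)$. The joint law is again denoted by $\mu$. The label is only an observation and does not alter the dynamics.

Our order parameters are

$$\omega=(j,a,b),\qquad a=\min_kX_k,\qquad b=\max_kX_k.$$

Let $C_{ab}$ be the set of loops with minimum $a$ and maximum $b$. The equilibrium law of $\omega$ is $\nu(\omega)\propto\sum_{X\in C_{ab}}W_j(X)$. By inclusion–exclusion, this sum is a combination of four traces of matrices of size at most $N+1$.

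It is convenient to keep only the leading term of $e^{\tau A_j}$. For $x\le y$ put

$$L_j(x,y)=L_j(y,x)=\frac{\tau^{y-x}}{(y-x)!}\prod_{z=x}^{y-1}t_j(z),\qquad w_j(X)=\prod_ke^{-\delta V(X_k)}L_j(X_k,X_{k+1}).$$

With $r=y-x$ we have $A_j^{r+2n}(x,y)\le\binom{r+2n}{n}N^{2n}\prod_{z=x}^{y-1}t_j(z)$. Hence $L_j\le e^{\tau A_j}\le e^{\tau^2N^2}L_j$ entrywise, and (3) gives

$$d_jw_j(X)\le W_j(X)\le2\,d_jw_j(X). \tag{5}$$

Three properties follow directly from these formulas.

- **(W1)** A unit move within $[j,N-j]$ changes $w_j$ by a factor $\asymp1$.
- **(W2)** $d_{j-1}w_{j-1}(X)\gtrsim d_jw_j(X)$, since $t_{j-1}\ge t_j$ and $d_{j-1}\asymp d_j$.
- **(W3)** $d_jw_j(X)$ is log-concave in $j$, since $d_j$ and each $t_j(z)$ are.

### 2.3. Equipartitioning in the subshells

**Theorem 1.** *Assume (3), and let $g$ be any function of the microscopic state.*

*(a) For arbitrary fields $h_i$, we have $\mathbb E\,\mathrm{Var}(g\mid X)\lesssim\mathcal E(g)$.*

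*(b) If $h_i=0$, we have $\mathbb E\,\mathrm{Var}(g\mid\omega)\lesssim\mathcal E(g)$.*

The proof is in Appendix A. To see what the theorem says about the dynamics, start from any initial law and let $g_t$ be the density at time $t$ with respect to $\mu$. The *equipartitioned* law has density $\mathbb E[g_t\mid\omega]$: it has the true distribution of $\omega$ and is in equilibrium within each subshell. Let $\mathrm{err}(t)$ be the total variation distance between the two laws.

With $\phi=\mathbb E[\sqrt{g_t}\mid\omega]$, we have

$$\mathrm{err}(t)\le\mathbb E|g_t-\phi^2|\le2\|\sqrt{g_t}-\phi\|.$$

The relative entropy starts below $\log(1/\min\mu)$ and decreases at rate at least $4\mathcal E(\sqrt{g_t})$. Theorem 1(b) therefore gives

$$\int_0^\infty\mathrm{err}(t)^2\,dt\lesssim1. \tag{6}$$

Thus equipartitioning fails by more than $\eta$ only during a total time $\lesssim\eta^{-2}$, however long the relaxation takes. Part (a) gives the same conclusion for image restoration, with $X$ in place of $\omega$.

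### 2.4. From the master equation to a walk of the order parameters

Let $\mathcal G$ be the nearest-neighbour graph on the integer points $0\le j\le a\le b\le N-j$. The Metropolis walk for $\nu$ on $\mathcal G$ has Dirichlet form

$$\mathcal E^*(\phi)=\sum_{\omega\sim\omega'}\min\{\nu(\omega),\nu(\omega')\}\,(\phi(\omega)-\phi(\omega'))^2$$

and eigenvalues $0=\lambda^*_0<\lambda_1^*\le\cdots$.

For a function $F$ on a graph or a convex set, let $B_F(z,z')$ be the infimum, over paths from $z$ to $z'$, of the maximum of $F$ along the path. Define

$$\operatorname{depth}F=\sup_{z,z'}\big[B_F(z,z')-\max\{F(z),F(z')\}\big].$$

**Theorem 2.** *Assume (3) and $h_i=0$. Then $\lambda_n\asymp\lambda_n^*$ for $n<|\mathcal G|$, and $\lambda_n\gtrsim1$ for $n\ge|\mathcal G|$. Moreover,*

$$t_{\rm rel}\asymp\exp\big[\operatorname{depth}(-\log\nu)\big]. \tag{7}$$

*Proof.* Orient each edge $\omega\to\omega'$ of $\mathcal G$ so that it lowers $j$, lowers $a$ or raises $b$. We call such a step a *widening*. Map the pairs $(X,j)$ of class $\omega$ injectively into class $\omega'$ by lowering $j$, lowering the first minimum of $X$ by one, or raising its first maximum by one. By (W1) and (W2), this multiplies weights by a factor $\gtrsim1$. In particular,

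$$\nu(\omega')\gtrsim\nu(\omega)\quad\text{for every widening.} \tag{8}$$

*From spins to order parameters.* Given $g$, put $\bar g=\mathbb E[g\mid X]$ and $\phi=\mathbb E[g\mid\omega]$. By Theorem 1, both $\|g-\bar g\|^2$ and $\|g-\phi\|^2$ are $\lesssim\mathcal E(g)$. Hence

$$\mathcal E(\bar g)\le2\mathcal E(g)+2NM\|g-\bar g\|^2\lesssim\mathcal E(g). \tag{9}$$

Let $X'$ be the image of $X$ under a widening, and write

$$\phi(\omega)-\phi(\omega')=[\phi(\omega)-\bar g(X)]+[\bar g(X)-\bar g(X')]+[\bar g(X')-\phi(\omega')].$$

Square, multiply by $\mu(X,j)$ and sum. With (4) and (9) this gives

$$\mathcal E^*(\phi)+\|g-\phi\|^2\lesssim\mathcal E(g). \tag{10}$$

*From order parameters to spins.* Given $\phi$, let $j^*(X)$ maximize $d_jw_j(X)$, and put $g(X)=\phi(j^*(X),a,b)$. By (W3), $\mu(X,j')\gtrsim\mu(X,j)$ for all $j'$ between $j$ and $j^*(X)$. Telescoping in $j'$ gives $\|g-\phi\|^2\lesssim\mathcal E^*(\phi)$.

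If $X\sim X'$, their ranges $[a,b]$ and $[a',b']$ are equal or differ by one widening. Let $X'$ have the larger range and take $j=j^*(X')$. Then $\mu(X')\asymp\mu(X',j)\asymp\mu(X,j)$, and

$$g(X)-g(X')=[g(X)-\phi(j,a,b)]+[\phi(j,a,b)-\phi(j,a',b')].$$

Inserting this in (4) yields

$$\mathcal E(g)+\|g-\phi\|^2\lesssim\mathcal E^*(\phi). \tag{11}$$

*Eigenvalues.* Let $K$ be the factor in (10). If $\lambda_n\le1/(4K)$, the linear map $g\mapsto\phi$ satisfies $\|\phi\|\ge\|g\|/2$ on the span of the first $n+1$ eigenfunctions. The min–max principle then gives $n<|\mathcal G|$ and $\lambda_n^*\le4K\lambda_n$. Inequality (11) gives the corresponding bound in the other direction. All eigenvalues of both forms are $\lesssim1$, which covers the remaining cases.

*The gap.* We use the argument of Holley and Stroock [21], with $F=-\log\nu$. Along an optimal path from $\omega$ to $\omega'$, every edge has conductance at least $e^{-\operatorname{depth}F}\min\{\nu(\omega),\nu(\omega')\}$. Since $|\mathcal G|\lesssim1$, Cauchy–Schwarz gives $\mathrm{Var}\,\phi\lesssim e^{\operatorname{depth}F}\mathcal E^*(\phi)$.

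Conversely, suppose the depth is positive and attained at $\omega,\omega'$. Let $\phi$ be the indicator of the component of $\omega$ in $\{F<B_F(\omega,\omega')\}$. Then $\mathcal E^*(\phi)\lesssim e^{-B_F(\omega,\omega')}$ and $\mathrm{Var}\,\phi\ge\frac12\min\{\nu(\omega),\nu(\omega')\}$. If the depth is zero, use $\lambda_1^*\lesssim1$. ∎

## 3. The thermodynamic limit

From now on $\beta$ and $\Gamma$ are fixed, (3) holds, and

$$h_i=0,\qquad V(x)=Nu(2x/N-1)\ \text{ with $u$ continuous on }[-1,1],\qquad\log M=o(N). \tag{12}$$

### 3.1. The free energy of the order parameters

Use the scaled magnetization $m=2x/N-1$ and the scaled spin $\ell=1-2j/N$. For $|m|\le\ell\le1$ define

$$\gamma=\Gamma\sqrt{\ell^2-m^2},\qquad U_\ell(m)=u(m)-\gamma,\qquad Q(\ell)=-\sum_\pm\frac{1\pm\ell}2\log\frac{1\pm\ell}2.$$

Then $N^{-1}\log d_j\to Q(\ell)$. The *static free energy* is

$$f(\ell,m)=\beta U_\ell(m)-Q(\ell).$$

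For $u=-Jm^2/2$, its interior critical points satisfy the equation of state of [4]. The momentum under the barrier at energy density $\varepsilon$ is

$$p_\ell(m,\varepsilon)=\operatorname{arccosh}\frac{u(m)-\varepsilon}{\gamma}\quad\text{if }U_\ell(m)>\varepsilon,$$

and we set $p_\ell=0$ otherwise. On the convex set $-\ell\le m_-\le m_+\le\ell\le1$ put

$$\mathcal F(\ell,m_-,m_+)=-Q(\ell)+\sup_{\varepsilon\le\min_{[m_-,m_+]}U_\ell}\Big[\beta\varepsilon+\int_{m_-}^{m_+}p_\ell(m,\varepsilon)\,dm\Big]. \tag{13}$$

On the diagonal $m_-=m_+$ this reduces to $f$. Finally, let $F_N(\omega)=-N^{-1}\log\sum_{X\in C_{ab}}W_j(X)$.

**Proposition 3.** *Assume (3) and (12). Along any sequence $N\to\infty$, let $\omega_N=(j_N,a_N,b_N)$ converge after scaling to $(\ell,m_-,m_+)$. Then $\liminf F_N(\omega_N)\ge\mathcal F(\ell,m_-,m_+)$. If also $b_N-a_N\to\infty$, then $F_N(\omega_N)\to\mathcal F(\ell,m_-,m_+)$.*

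The proof is in Appendix B. By a diagonal argument, the second statement also shows that $\mathcal F$ is continuous.

### 3.2. The relaxation exponent and thermally assisted tunnelling

A *channel* joins two static points $(\ell,m_1)$ and $(\ell,m_2)$, with $m_1<m_2$, such that $U_\ell(m_1)=U_\ell(m_2)=\varepsilon$ and $U_\ell\ge\varepsilon$ between them. Its *cost* is

$$\beta\varepsilon-Q(\ell)+\int_{m_1}^{m_2}p_\ell(m,\varepsilon)\,dm. \tag{14}$$

The first two terms are the price of thermal activation. The integral is the WKB exponent of the tunnelling probability.

A *route* is a finite chain of channels and continuous arcs in the $(\ell,m)$ plane. Its *height* is the largest of its channel costs and of the values of $f$ on its arcs. Let $B(z,z')$ be the infimum of the heights of routes from $z$ to $z'$.

**Theorem 4.** *Under (3) and (12),*

$$\lim_{N\to\infty}\frac1N\log t_{\rm rel}=D:=\sup_{z,z'}\big[B(z,z')-\max\{f(z),f(z')\}\big]. \tag{15}$$

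*Proof. Step 1: the limit is $\operatorname{depth}\mathcal F$.* Choose integers $r_N\to\infty$ with $r_N\log M=o(N)$, and put

$$\omega^+=\big(\max\{j-r_N,0\},\ \max\{a-r_N,0\},\ \min\{b+r_N,N\}\big).$$

This map sends neighbours in $\mathcal G$ to equal or neighbouring points. By (8), $\omega$ is joined to $\omega^+$ by a path on which $F_N\le F_N(\omega)+o(1)$. Identify lattice points with their scaled values. Proposition 3 and compactness give, uniformly,

$$F_N(\omega)\ge\mathcal F(\omega)-o(1),\qquad F_N(\omega^+)=\mathcal F(\omega)+o(1).$$

Lattice paths and continuous paths approximate each other. Hence

$$B_{\mathcal F}(\omega,\omega')-o(1)\le B_{F_N}(\omega,\omega')\le\max\{F_N(\omega),F_N(\omega'),B_{\mathcal F}(\omega,\omega')\}+o(1).$$

It follows that $\operatorname{depth}F_N\to\operatorname{depth}\mathcal F$, and (7) applies.

Shrinking $[m_-,m_+]$ onto a minimizer of $U_\ell$ in that interval does not increase (13). The supremum defining $\operatorname{depth}\mathcal F$ may thus be restricted to static points. It remains to show that $B_{\mathcal F}=B$ on such points.

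*Step 2: a channel gives a path.* Put $v=\sqrt{(u-\varepsilon)^2-\gamma^2}$, so that $\partial_\varepsilon p_\ell=-1/v$. The bracket in (13) is concave in $\varepsilon$, with derivative $\beta-\int dm/v$.

Take a channel at energy $\varepsilon$ and fix $\varepsilon'<\varepsilon$. For subintervals of $[m_1,m_2]$ let $T=\int_{m_-}^{m_+}dm/v(m,\varepsilon')$. The integrand is continuous and positive. Starting from $m_-=m_+=m_1$, move in three stages:

1. Increase $m_+$ until $T=\beta$ or $m_+=m_2$.
2. Increase both ends, keeping $T=\beta$, until $m_+=m_2$.
3. Increase $m_-$ to $m_2$.

In stage 2 the supremum in (13) is attained at $\varepsilon'$. In stages 1 and 3 we have $T\le\beta$ and $\min U_\ell=\varepsilon$, so it is attained in $[\varepsilon',\varepsilon]$. Throughout the motion, therefore,

$$\mathcal F\le\beta\varepsilon-Q(\ell)+\int_{m_1}^{m_2}p_\ell(m,\varepsilon')\,dm.$$

Letting $\varepsilon'\uparrow\varepsilon$ proves $B_{\mathcal F}\le B$.

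*Step 3: a path gives a route.* Consider a continuous path, with parameter $s$, on which $\mathcal F<c$. At each $s$, mark the static points $(\ell,m)$ for which $m$ minimizes $U_\ell$ on $[m_-,m_+]$. Taking $\varepsilon=\min U_\ell$ in (13) shows that every marked point has $f<c$. It also shows that any two points marked at the same $s$ are joined by a channel of cost below $c$.

By compactness, a point marked at $s'$ near $s$ is close to some point marked at $s$. The segment between them lies in $\{f<c\}$. The class of the marked points under routes of height below $c$ is therefore locally constant in $s$, and hence constant. This proves $B\le B_{\mathcal F}$. ∎

Suppose, for example, that $f$ has exactly two local minima, with values $f_0\ge f_1$, and that the lowest static pass between them has height $f_s$. Then (15) reads

$$D=\min\Big\{f_s,\ \inf\Big[\beta\varepsilon-Q(\ell)+\int p_\ell\,dm\Big]\Big\}-f_0,$$

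where the infimum is over channels joining the two components of $\{f<f_s\}$. This is the thermally assisted tunnelling exponent of [8, equations (20)–(22)], with passage over the barrier included as a limiting case.

### 3.3. When the static approximation is valid

The static approximation confines the system to $m_-=m_+$. It predicts the exponent $D_{\rm st}=\operatorname{depth}f$. By Theorem 4, $D\le D_{\rm st}$.

**Corollary 5.** *Assume (3) and (12).*

*(a) Suppose $u\in C^2$, $u''\ge-K$ with $K>0$, and $\beta^2K(\max u-\min u+\Gamma)\le\pi^2$. Then $D=D_{\rm st}$.*

*(b) For fixed $u$ and $\Gamma$, the exponent $D$ is bounded uniformly in $\beta$. For $u=-m^2/2$ and $\Gamma<1$, in contrast, $D_{\rm st}\ge\beta(1-\Gamma)^2/2-\log2$.*

*Proof.* (a) Put $\kappa^2=K(\max u-\min u+\Gamma)$. Take a channel at energy $\varepsilon$ on which $U_\ell$ has maximum $U^*$. For $\varepsilon<\varepsilon'<U^*$, let $(y_1,y_2)$ be a component of $\{U_\ell>\varepsilon'\}$ inside the channel. The function $v^2(\cdot,\varepsilon')$ vanishes at both ends, and

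$$(v^2)''=2u'^2+2(u-\varepsilon')u''+2\Gamma^2\ge-2\kappa^2.$$

Hence $v^2\le\kappa^2(m-y_1)(y_2-m)$, and $\int_{y_1}^{y_2}dm/v\ge\pi/\kappa\ge\beta$. Integrating over $\varepsilon'$ gives $\int p_\ell\,dm\ge\beta(U^*-\varepsilon)$. The channel can therefore be replaced by the arc over the barrier without raising the height.

(b) Raising $\ell$ to $1$ at fixed $m$ increases $f$ by at most $\log2$. Given two points at $\ell=1$, let $\varepsilon$ be the larger of their energies. Move from one to the other, tunnelling through the finitely many components of $\{U_1>\varepsilon\}$ on which $U_1$ exceeds $\varepsilon+\eta$. Letting $\eta\to0$ gives

$$D\le\log2+\int_{-1}^1p_1(m,\min U_1)\,dm.$$

For $u=-m^2/2$, the points $(1,\pm\sqrt{1-\Gamma^2})$ have $f=-\beta(1+\Gamma^2)/2$. Every arc between them meets $m=0$, where $f\ge-\beta\Gamma-\log2$. ∎

For $u=-m^2/2$, part (a) covers the values $\beta=2$ and $\Gamma=0.5,\,0.6$ at which [4] tested the static approximation. Part (b) shows that the approximation overestimates the relaxation exponent without bound as the temperature goes to zero.

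## 4. Open systems: an application to quantum Gibbs samplers

We now compare QMC with a quantum dissipative dynamics for the same Hamiltonian. Let $\rho=e^{-\beta H}/Z$ and $\|A\|_\rho^2=\operatorname{tr}(\rho^{1/2}A^\dagger\rho^{1/2}A)$. For a single-spin Pauli matrix $\sigma$ and a function $q$, put

$$\sigma_q=\sum_{E,E'}q(E-E')\,\Pi_E\,\sigma\,\Pi_{E'},$$

where the $\Pi_E$ are the spectral projections of $H$.

Consider the detailed-balanced Lindbladian of Chen, Kastoryano and Gilyén [16], with the $3N$ Pauli couplings, the Metropolis weight and a fixed energy width $s>0$. By [22, Section X], its Dirichlet form is

$$\mathcal E_Q(A)=\sum_\sigma\iint\frac{h(\Omega)}{\beta\cosh(2\pi t/\beta)}\,\big\|[\sigma_{q_{\Omega,t}},A]\big\|_\rho^2\,dt\,d\Omega,\qquad q_{\Omega,t}(E)=e^{iEt-(E-\Omega)^2/4s^2}, \tag{16}$$

where $h(\Omega)$ is a constant times $e^{-\beta|\Omega|/2}$. Its gap $\lambda_Q$ is the infimum of $\mathcal E_Q(A)/\|A-\operatorname{tr}\rho A\|_\rho^2$ over non-scalar $A$.

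**Theorem 6.** *Assume (3) and (12), and suppose $D>0$. For the form (16), with any weight $0\le h(\Omega)\le Ce^{-\beta|\Omega|/2}$,*

$$\liminf_{N\to\infty}\frac1N\log\frac1{\lambda_Q}\ge D.$$

*Consequently $t_{\rm rel}\le e^{o(N)}/\lambda_Q$.*

The proof is in Appendix C. In these models, tunnelling gives this quantum sampler no exponential advantage over single-spin-flip QMC at any fixed temperature.

## 5. Concluding remarks

For an arbitrary function of the magnetization, and under condition (3), three order parameters determine the slow QMC dynamics up to polynomial factors. In the limit (12) they give the exact relaxation exponent.

The results have three limits. The polynomial factors are large, so we say nothing about the flow at short times or about critical exponents. With site-dependent fields we have proved equipartitioning only for all $M$ slice magnetizations, because the total spin is then not conserved. Finally, Theorem 6 is one-sided: we have not shown that the quantum sampler attains the exponent $D$.

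## Appendix A. Derivation of equipartitioning

### A.1. Two tools

A *walk* is an integer sequence with increments in $\{0,\pm1\}$. A *motion* is a sequence of pairs of indices in which each index changes by at most one per step. The first tool is the mountain climbing theorem [20].

**Lemma 7.** *(i) Let $(\Phi_s)_{0\le s\le S}$ and $(\Psi_t)_{0\le t\le T}$ be walks from $a$ to $b$ that stay in $[a,b]$. There is a motion from $(0,0)$ to $(S,T)$ along which $\Phi_s=\Psi_t$.*

*(ii) Let $\Phi$ be a walk of period $R$. There is a motion of pairs $\xi\le\xi'\le\xi+R$, from $\xi'=\xi$ to $\xi'=\xi+R$, along which $\Phi_\xi=\Phi_{\xi'}$. If the increments of $\Phi$ are only bounded by $2$, the same holds with $|\Phi_\xi-\Phi_{\xi'}|\le2$.*

*Proof.* (i) Contract the flat steps; they can be restored by letting one index wait while the other crosses a plateau. If $a<b$, form the graph of pairs with $\Phi_s=\Psi_t$, joining $(s,t)$ to those pairs $(s\pm1,t\pm1)$ that are vertices.

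If both indices are interior, the degree is $0$, $2$ or $4$. If exactly one is an endpoint, the other is at a strict extremum and the degree is $2$. Only $(0,0)$ and $(S,T)$ have odd degree, so they lie in one component.

(ii) Apply (i) to the two ways of going from a minimum to a maximum around one period. For increments of size $2$, insert the intermediate values and afterwards round the indices down. ∎

After repetitions are removed, these motions have at most quadratic length.

The second tool is the canonical path bound [19]. Let $w$ be positive weights on a graph and let $C$ be a set of vertices. Suppose each pair $X,Y\in C$ is joined by a path, possibly random, of length $\lesssim1$. Suppose also that every vertex $Z$ satisfies

$$\sum_{X,Y\in C}w(X)w(Y)\Pr(Z\text{ is on the path})\lesssim w(Z)\,w(C). \tag{A1}$$

Erasing cycles and applying Cauchy–Schwarz along each path gives

$$w(C)\,\mathrm{Var}_C(g)\lesssim\sum_{\text{edges }Z\tilde Z}\min\{w(Z),w(\tilde Z)\}\,(g(Z)-g(\tilde Z))^2. \tag{A2}$$

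For (A1) it suffices to give each $Z$ on the path a *companion* $Z'\in C$ with two properties: $w(X)w(Y)\lesssim w(Z)w(Z')$, and $(X,Y)$ can be recovered from $(Z,Z')$ and $O(\log M)$ further bits.

### A.2. Proof of Theorem 1(a)

Fix a loop and let $C$ be the set of microscopic states with that loop. Call two of them adjacent if they differ in at most two spins. We combine Fortuin–Kasteleyn bonds [23] with the random pairings used for Eulerian orientations [24].

*Diagrams.* Take $\sigma,\sigma'\in C$. Regard each site $(i,k)$ where they differ as an *arrow* between the times $k-\frac12$ and $k+\frac12$. It points forward if $\sigma_i(k)=+1$ and backward otherwise. Each slice has equally many arrows of the two kinds. At each half-integer time there are therefore as many heads as tails.

Whenever $(i,k)$ and $(i,k+1)$ are arrows of the same direction, *bond* their adjacent ends with probability $1-\theta^2$. At each half-integer time, match the remaining $r$ heads to the remaining $r$ tails uniformly at random. The *diagram* $\Delta$ records $\sigma+\sigma'$, the pairing of the ends, and which pairs are bonds. It does not record the directions.

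A diagram is compatible with a pair of states having the recorded sum if each of its pairs joins a head to a tail. In that case the weight $\mu(\sigma)\mu(\sigma')\Pr(\Delta\mid\sigma,\sigma')$ depends on $\Delta$ alone, for the following reasons.

- The factors containing $V$ and $h_i$ are fixed by the loop and by $\sigma+\sigma'$.
- So is the factor of two consecutive sites of which at most one is an arrow.
- Two consecutive arrows contribute $1-\theta^2$ if bonded and $\theta^2$ if not, whatever their directions.
- The matching contributes $1/r!$ at each time.

*The path.* The pairing splits the arrows into closed directed trails, whose winding numbers around $\mathbb Z_M$ sum to zero. Call each trail of winding number zero a *tour*. All other trails pass through time $\frac12$; concatenate them there into one further tour. Fix the order of the tours, the order of the trails and their starting pairs by a rule that depends only on $\Delta$.

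Along a tour, time lifted to the real line is a periodic walk, up to a shift by $\frac12$. Lemma 7(ii) gives a sequence of cyclic intervals of the tour, from the empty interval to the whole tour. Each interval begins and ends at the same lifted time, so it has equally many forward and backward arrows in every slice.

Treat the tours in order. Exchange $\sigma$ and $\sigma'$ on all earlier tours and on the current interval. This produces pairs $(\zeta,\zeta')\in C^2$, and $\zeta$ runs from $\sigma$ to $\sigma'$ through $\lesssim1$ adjacent states.

*The load.* At most two trails are partly reversed, each along one arc. Thus at most four pairs of $\Delta$ fail to join a head to a tail for $(\zeta,\zeta')$. Heads and tails still balance at each time, so we can dissolve these pairs and rematch their ends without bonds. This gives a diagram $\Delta'$ compatible with $(\zeta,\zeta')$. Each lost bond multiplies the weight by at least $\theta^2/(N+1)\gtrsim1$.

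From $\Delta'$ and $O(\log M)$ bits we recover $\Delta$. Given $\Delta$, the exchanged set is specified by the current tour, the first and last trails of the interval, and the arcs in them. Thus $(\zeta,\zeta',\Delta')$ and $O(\log M)$ bits determine $(\sigma,\sigma',\Delta)$. The total weight of all $(\zeta',\Delta')$ at fixed $\zeta$ is $\mu(\zeta)\mu(C)$. This proves (A1).

Sum (A2) over the loops. Each two-spin change is a pair of flips through a state of comparable weight, so the right side is $\lesssim\mathcal E(g)$. ∎

### A.3. Loops with a given range

Fix $j$ and drop it from the notation. We regard loops as words in the alphabet $[j,N-j]$. The formula for $w$ makes sense for cyclic words of any length. Since $\tau N\le1$,

$$L(x,y)L(y,z)\ge L(x,z)\quad\text{if $y$ is weakly between $x$ and $z$}, \tag{A3}$$

$$L(x,y)L(y,z)\le L(x,z)\quad\text{if $y$ is not strictly between $x$ and $z$}. \tag{A4}$$

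Inserting a letter as in (A3), or deleting one as in (A4), therefore lowers $w$ by at most a factor $e$.

**Lemma 8.** *If two loops $Z,\tilde Z$ differ in at most ten places, they are joined by unit moves at those places along which $w\gtrsim\min\{w(Z),w(\tilde Z)\}$.*

*Proof.* The factors containing $V$ vary by at most $e^{20}$, so consider only the product of the $L$'s. Suppose a letter has incoming increment $r$ and outgoing increment $r'<r$. Lowering it by one stays within the alphabet and multiplies the product by

$$\frac r{r'+1}\quad(r'\ge0),\qquad\frac{|r'|}{|r|+1}\quad(r\le0),\qquad\frac{r|r'|}{(\tau t)^2}\quad(r>0>r'),$$

where $t\le N$ is a hopping amplitude. Each factor is at least one. The same holds for raising a letter when $r<r'$.

Such a move exchanges adjacent increments that differ by one, and otherwise decreases the sum of their squares. On each run of consecutive places, these moves reach increments that all differ by at most one, and then reach any ordering of them. Hence $Z$ and $\tilde Z$ can be led to the same loop without decreasing the product. ∎

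**Lemma 9.** *For $j\le a\le b\le N-j$ and every function $g$ of the loop,*

$$w(C_{ab})\,\mathrm{Var}_{C_{ab}}(g)\lesssim\sum_{Z\sim\tilde Z}\min\{w(Z),w(\tilde Z)\}\,(g(Z)-g(\tilde Z))^2.$$

*Proof.* The case $a=b$ is trivial. The paths of Lemma 8 can be taken of length $\lesssim1$, and each unit move lies on $\lesssim1$ of them. It therefore suffices to prove (A1) for the graph in which loops differing in at most ten places are adjacent. Fix $X,Y\in C_{ab}$. We shall gradually replace an arc of $X$ by an arc of $Y$ with the same end heights and nearly the same length.

*Step 1: making room.* Mark one letter $a$ and one letter $b$ in $X$. Among any $N$ consecutive letters, one is not strictly between its neighbours. By (3) we can thus delete ten unmarked letters in succession, as in (A4). This gives a cyclic word $X^\circ$ of length $n=M-10$ with $w(X^\circ)\gtrsim w(X)$. Define $Y^\circ$ likewise.

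A *padding* of a cyclic word of length between $n$ and $M-1$ is a loop of length $M$ obtained by repeating letters and choosing an origin. There are $\lesssim1$ paddings, and each has the weight of the word within a factor $e^{10}$. A padding and $O(\log M)$ bits determine the word.

Any two paddings of a word are joined, through paddings, by changes of a single letter. Indeed, the positions at which the letters begin are cyclically ordered particles on $\mathbb Z_M$ with at least one hole. Moving particles into adjacent holes connects all such arrangements.

*Step 2: matching heights.* Insert all intermediate integers between consecutive letters of $X^\circ$, obtaining a periodic walk $\hat X$. Call the original letters *real*. Define $\hat Y$ likewise.

Apply Lemma 7(i) to the two stretches from the marked $a$ to the marked $b$, and then to the two return stretches. Extend the result periodically. We obtain a motion $(s_\xi,t_\xi)$, $\xi\in\mathbb Z$, with

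$$\hat X_{s_\xi}=\hat Y_{t_\xi}=:y_\xi.$$

Over one period $R\lesssim1$ of the motion, each index goes once around its loop.

*Step 3: matching lengths.* Let $\kappa_X(s)$ be the signed number of real letters of $\hat X$ in $(0,s]$, and define $\kappa_Y$ likewise. The sequence $\Phi_\xi=\kappa_X(s_\xi)-\kappa_Y(t_\xi)$ has period $R$ and increments bounded by $2$. Apply Lemma 7(ii) to it. Along the resulting motion, the numbers

$$n_X=\kappa_X(s_{\xi'})-\kappa_X(s_\xi),\qquad n_Y=\kappa_Y(t_{\xi'})-\kappa_Y(t_\xi)$$

satisfy $|n_X-n_Y|\le2$, and $n_X$ goes from $0$ to $n$ in steps of size at most $2$.

Stop when $n_X$ first exceeds $n-5$. Keep only the stretch strictly between that moment and the last earlier moment with $n_X<5$. On this stretch $5\le n_X\le n-5$ and $3\le n_Y\le n-3$.

*Step 4: exchanging arcs.* Let $X^{\rm in}$ be the word of real letters of $\hat X$ in $(s_\xi,s_{\xi'}]$, and let $X^{\rm out}$ be the rest of $X^\circ$. Define $Y^{\rm in}$ and $Y^{\rm out}$ likewise. Form the cyclic words

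$$Z=y_\xi\,Y^{\rm in}\,y_{\xi'}\,X^{\rm out},\qquad Z'=y_\xi\,X^{\rm in}\,y_{\xi'}\,Y^{\rm out}.$$

Both have length between $n$ and $n+4$. Together they have the same letters and the same adjacent pairs as the words $y_\xi X^{\rm in}y_{\xi'}X^{\rm out}$ and $y_\xi Y^{\rm in}y_{\xi'}Y^{\rm out}$. These arise from $X^\circ$ and $Y^\circ$ by four insertions of type (A3). Hence

$$w(Z)w(Z')\gtrsim w(X)w(Y).$$

We check that $Z'$ contains the letter $b$. This is clear if the marked $b$ of $Y$ is in $Y^{\rm out}$, or if $y_\xi$ or $y_{\xi'}$ equals $b$. Otherwise a copy of that marked letter lies strictly between $t_\xi$ and $t_{\xi'}$. In Step 2 the two indices pass their marked maxima together, so the marked $b$ of $X$ lies in $X^{\rm in}$. The same argument applies to $a$. Every padding of $Z'$ therefore belongs to $C_{ab}$.

*Step 5: the path.* We now have a sequence of words $X^\circ,Z_1,\dots,Z_T,Y^\circ$. At $Z_1$ we have $n_X\le6$, and at $Z_T$ we have $n_X\ge n-6$. The first and last steps thus replace one subword of at most ten letters. Every other step changes subwords of at most three letters at the two junctions.

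Repeating letters inside these subwords equalizes their lengths. Consecutive words therefore have paddings that differ in at most ten places. Also, $X$ differs in at most ten places from a padding of $X^\circ$, and similarly for $Y$. Joining paddings of the same word as in Step 1 gives a path from $X$ to $Y$ of length $\lesssim1$.

As companion of a padding of $Z$, take a padding of $Z'$. The two paddings determine $(X,Y)$ once we specify the repeated letters, the junctions, the deleted letters and the origins. This takes $O(\log M)$ bits. For $X$ and the paddings of $X^\circ$ take the companion $Y$, and symmetrically at the other end. This proves (A1). ∎

*Proof of Theorem 1(b).* Let $\bar g=\mathbb E[g\mid X]$. Since $j$ is independent of $\sigma$ given $X$,

$$\mathbb E\,\mathrm{Var}(g\mid\omega)=\|g-\bar g\|^2+\mathbb E\,\mathrm{Var}(\bar g\mid\omega).$$

Part (a) bounds the first term. For the second, sum Lemma 9 over the at most $(N+1)^3$ classes and use (5) and (4). The result is $\lesssim\mathcal E(\bar g)$. Inequality (9), which uses only part (a), completes the proof. ∎

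## Appendix B. Derivation of the free energy

By (5), it suffices to estimate $w(C_{ab})$. Write $a,b$ for $a_N,b_N$, and let $T(x,y)=e^{-\delta V(x)}L(x,y)$ on $[a,b]$. Note that $\delta N\to0$ and that $\Gamma t_j(x)/N=\gamma/2+o(1)$ uniformly.

*Upper bound on the weight.* Let $q\ge0$ be continuous on $[-1,1]$, and put $S(x)=\sum_{0\le z<x}q(2z/N-1)$. In the following sums, jumps of size at least two contribute $O(\delta^2N^2)$:

$$\sum_yT(x,y)\,e^{\pm(S(y)-S(x))}\le\exp\{-\delta N(u-\gamma\cosh q-o(1))\}.$$

Up to rotation, a loop in $C_{ab}$ is a path from $a$ to $b$ followed by a path back. Use the upper sign for the first path and the lower sign for the second. This gives

$$\limsup\frac1N\log w(C_{ab})\le-\int_{m_-}^{m_+}q\,dm-\beta\min_{[m_-,m_+]}(u-\gamma\cosh q).$$

For $\varepsilon\le\min_{[m_-,m_+]}U_\ell$, let $q$ approximate $p_\ell(\cdot,\varepsilon)$ from below in $L^1$. The minimum is then at least $\varepsilon$, and the first statement of Proposition 3 follows.

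*Lower bound on the weight.* Suppose $r=b-a\to\infty$. Adding a constant to $u$ shifts $F_N$ and $\mathcal F$ equally, so we may take $V\le0$ in this estimate. Let $J$ be the restriction of $V-\Gamma A_j$ to $[a,b]$, with eigenvalues $E_0,\dots,E_r=O(N)$. Then $T\ge1-\delta J\ge0$ entrywise. As for passage times of birth and death chains [25], Cramer's rule gives

$$G(z):=\sum_nz^n(1-\delta J)^n(a,b)=\frac{z^r\prod_{x=a}^{b-1}\tau t_j(x)}{\prod_i\big(1-z(1-\delta E_i)\big)}.$$

Let $c_n$ be the coefficients of $G^2$. Then $c_M\le M\,w(C_{ab})$.

The probability distribution $c_nz^n/G(z)^2$ is that of $2r$ plus a sum of independent geometric variables, so it is log-concave. Choose $z$ so that its mean is $M$. By Jensen's inequality, the logarithm of its value at $M$ is at least minus its entropy. A distribution on the nonnegative integers with mean $M$ has entropy at most $1+\log(M+1)$. Thus $w(C_{ab})\gtrsim z^{-M}G(z)^2$.

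Write $1/z=1-\delta E$, so that $E<\min_iE_i$. Then

$$G(z)=\frac1{z\delta}\,\frac{\prod_x\Gamma t_j(x)}{\det(J-E)},\qquad\beta+2\delta=2(1-\delta E)\sum_i\frac1{E_i-E}.$$

The second equation is the condition on the mean. Its right side would tend to zero if $E/N\to-\infty$. We may therefore pass to a subsequence on which $E/N\to\varepsilon$, and then $z^{-M}=e^{-\beta N\varepsilon+o(N)}$. Testing $J$ on a vector that is constant on $k$ consecutive sites, and letting $k\to\infty$, shows that $\varepsilon\le\min_{[m_-,m_+]}U_\ell$.

The matrix $(J-E)/N$ is positive definite. By Fischer's inequality, its determinant is at most the product of the determinants of its consecutive $k\times k$ diagonal blocks and one smaller block. A block near $m$ converges to the tridiagonal matrix with entries $u-\varepsilon$ and $-\gamma/2$. The determinant of that matrix is at most $(k+1)s(m)^k$, where

$$s(m)=\tfrac12\Big(u-\varepsilon+\sqrt{(u-\varepsilon)^2-\gamma^2}\Big)=\tfrac12\gamma\,e^{p_\ell(m,\varepsilon)}.$$

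The convergence is uniform and $s$ is continuous. Letting $N\to\infty$ and then $k\to\infty$ gives

$$\limsup\frac1N\log\det\frac{J-E}N\le\frac12\int_{m_-}^{m_+}\log s\,dm.$$

Stirling's formula gives $N^{-1}\sum_x\log(\Gamma t_j(x)/N)\to\frac12\int_{m_-}^{m_+}\log(\gamma/2)\,dm$. Hence

$$\liminf\frac1N\log w(C_{ab})\ge-\beta\varepsilon-\int_{m_-}^{m_+}p_\ell(m,\varepsilon)\,dm.$$

This proves $\limsup F_N\le\mathcal F$, and with it Proposition 3. ∎

## Appendix C. Derivation of the bound on the quantum gap

Take static points $z_0,z_1$ and numbers $c,c'$ with

$$\max\{f(z_0),f(z_1)\}<c<c'<B(z_0,z_1).$$

We construct an operator $P$ such that

$$\mathcal E_Q(P)\le Z^{-1}e^{-Nc+o(N)},\qquad\|P-\operatorname{tr}\rho P\|_\rho^2\ge Z^{-1}e^{-N\max\{f(z_0),f(z_1)\}-o(N)}. \tag{C1}$$

By (15), this proves Theorem 6. The operator separates the two sides of the barrier by a cut whose position depends on the spin and the energy.

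### C.1. The test operator

Give a point $z$ with $f(z)\le c$ the colour $1$ if $B(z_0,z)<c'$, and the colour $0$ otherwise. The colour is locally constant. The two ends of a channel of cost at most $c$ have the same colour.

Put $r(\ell,\varepsilon)=c-\beta\varepsilon+Q(\ell)$. For $m,y\in[-\ell,\ell]$, call $y$ a *witness* for $(\ell,\varepsilon,m)$ if

$$U_\ell(y)\le\varepsilon\qquad\text{and}\qquad\Big|\int_y^mp_\ell(m',\varepsilon)\,dm'\Big|\le\tfrac12r(\ell,\varepsilon).$$

Then $f(\ell,y)\le c$, so the witness has a colour. Let $\mathcal K_0$ and $\mathcal K_1$ be the sets of triples with a witness of colour $0$ and $1$. By Fatou's lemma they are compact.

They are also disjoint. Suppose a triple had witnesses of both colours. Among the points between them with $U_\ell\le\varepsilon$, take a closest pair of different colours. This pair is joined by a channel of cost at most $c$, which is a contradiction.

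Choose $\chi:\mathbb R^3\to\{0,1\}$ equal to $0$ on a neighbourhood of $\mathcal K_0$ and to $1$ on a neighbourhood of $\mathcal K_1$. Let $\Pi_\alpha$ be the joint spectral projections of the total spin and $H$, with scaled spin $\ell_\alpha$ and energy $E_\alpha$. There are at most $(N+1)^2$ of them, and $\Pi_\alpha$ has rank $e^{NQ(\ell_\alpha)+o(N)}$. With $\hat m=2\hat x/N-1$, define

$$\chi_\alpha=\chi(\ell_\alpha,E_\alpha/N,\hat m),\qquad P=\sum_\alpha\mathbf 1[|H-E_\alpha|\le1]\,\chi_\alpha\,\Pi_\alpha.$$

### C.2. Decay under the barrier

We work along sequences $N\to\infty$, with vectors in sectors whose scaled spins tend to $\ell$. Uniform bounds follow by passing to convergent subsequences. Every limit of scaled eigenvalues in such sectors is at least $\min U_\ell$. For $\varepsilon\ge\min U_\ell$ put

$$d_\varepsilon(m)=\min_{y:\,U_\ell(y)\le\varepsilon}\Big|\int_y^mp_\ell(m',\varepsilon)\,dm'\Big|,$$

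extended by constants outside $[-\ell,\ell]$. Call a vector $\psi$ *$\varepsilon$-confined* if $\|e^{Nd_\varepsilon(\hat m)/2}\psi\|\le e^{o(N)}$. This implies confinement at every higher energy. A Pauli matrix changes $j$ and $\hat x$ by at most one, so it preserves confinement. The next lemma is a form of Agmon's estimate [26].

**Lemma 10.** *Suppose $\|\psi\|\le e^{o(N)}$, $\limsup E/N\le\varepsilon$, and $(H-E)\psi$ is $\varepsilon$-confined. Then $\psi$ is $\varepsilon$-confined.*

*Proof.* For small $\eta>0$, define $d^\eta$ like $d_\varepsilon$, with $p_\ell$ replaced by $p^\eta=\min\{(1-\eta)p_\ell,1/\eta\}$. Put $\varphi=(d^\eta-\eta)_+$ and $\tilde\psi=e^{N\varphi/2}\psi$.

On the compact set $\{d^\eta\ge\eta\}\cap[-\ell,\ell]$, the continuous function $u-\varepsilon-\gamma\cosh p^\eta$ is positive. Near this set, $N\varphi/2$ changes by at most $p^\eta+o(1)$ per lattice step. Where $\varphi=0$ we have $\tilde\psi=\psi$. Bounding the hopping terms by Cauchy–Schwarz therefore gives

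$$\operatorname{Re}\langle\tilde\psi,e^{N\varphi/2}(H-E)\psi\rangle\ge c_\eta N\|\tilde\psi\|^2-C_\eta N\|\psi\|^2$$

with $c_\eta>0$. Since $\varphi\le d_\varepsilon$, the left side is at most $e^{o(N)}\|\tilde\psi\|$. Hence $\|\tilde\psi\|\le e^{o(N)}$. Finally, $\varphi\to d_\varepsilon$ uniformly as $\eta\to0$. ∎

### C.3. The Dirichlet form

Let $q$ satisfy $|q(E)|+|q'(E)|\le e^{-\beta|E|/4}$. We claim that, uniformly in $q,\sigma,\alpha,\alpha'$,

$$\|\Pi_{\alpha'}[\sigma_q,P]\Pi_\alpha\|\le\exp\Big\{-\frac\beta4|E_{\alpha'}-E_\alpha|-\frac N2\,r\Big(\ell_\alpha,\frac{\max\{E_\alpha,E_{\alpha'}\}}N\Big)+o(N)\Big\}. \tag{C2}$$

The block vanishes unless the two spins differ by at most one. Pass to a subsequence on which both scaled spins tend to $\ell$, $E_\alpha/N\to\varepsilon_1$ and $E_{\alpha'}/N\to\varepsilon_2$. Put

$$\bar\varepsilon=\max\{\varepsilon_1,\varepsilon_2\},\qquad r=r(\ell,\bar\varepsilon),\qquad\bar\chi=\chi(\ell,\bar\varepsilon,\hat m).$$

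Only arguments of $q$ within distance $1$ of $E_{\alpha'}-E_\alpha$ occur in the block. There $\tilde q=e^{\beta|E_{\alpha'}-E_\alpha|/4}q$ and its derivative are bounded. This proves (C2) if $r\le0$. Suppose $r>0$, and call a quantity *negligible* if its modulus is at most $e^{-Nr/2+o(N)}$.

Let $\varepsilon\in\{\varepsilon_1,\varepsilon_2\}$. If $d_\varepsilon(m)\le r/2$, the minimizing $y$ is a witness for both $(\ell,\varepsilon,m)$ and $(\ell,\bar\varepsilon,m)$. So $\chi$ takes one and the same value near both triples, on neighbourhoods of a fixed radius. On the set $\{d_\varepsilon\ge r/2-o(1)\}$, an $\varepsilon$-confined vector has norm at most $e^{-Nr/4+o(N)}$. We obtain two facts.

1. If $(\ell_{\alpha''},E_{\alpha''}/N)\to(\ell,\varepsilon)$, then $\chi_{\alpha''}-\bar\chi$ has negligible matrix elements between $\varepsilon$-confined vectors.
2. The commutators $[H,\bar\chi]$ and $[\sigma,\bar\chi]$ have negligible matrix elements between $\bar\varepsilon$-confined vectors.

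Take unit vectors $\psi$ and $\psi'$ in the ranges of $\Pi_\alpha$ and $\Pi_{\alpha'}$. By Lemma 10, they are $\varepsilon_1$-confined and $\varepsilon_2$-confined respectively. With $k(E)=\tilde q(E_{\alpha'}-E)\,\mathbf 1[|E-E_\alpha|\le1]$, we have

$$\langle\psi',\sigma_{\tilde q}P\psi\rangle=\langle k(H)^\dagger\sigma\psi',\chi_\alpha\psi\rangle.$$

The vector $k(H)^\dagger\sigma\psi'$ is a sum of polynomially many eigenvectors with energy density tending to $\varepsilon_1$, so it is $\varepsilon_1$-confined. By fact 1, we may replace $\chi_\alpha$ by $\bar\chi$.

Write $k(E)=k(E_\alpha)+k_1(E)(E-E_\alpha)$, where $k_1$ is bounded, and put $\phi=k_1(H)^\dagger\sigma\psi'$. The vector

$$(H-E_\alpha)\phi=k(H)^\dagger\sigma\psi'-\overline{k(E_\alpha)}\,\sigma\psi'$$

is $\bar\varepsilon$-confined. By Lemma 10, so is $\phi$. The term containing $k_1$ equals $\langle\phi,[H,\bar\chi]\psi\rangle$, which is negligible by fact 2. Up to negligible terms, therefore,

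$$\langle\psi',\sigma_{\tilde q}P\psi\rangle=\tilde q(E_{\alpha'}-E_\alpha)\,\langle\psi',\sigma\bar\chi\psi\rangle.$$

For the other order we have

$$\langle\psi',P\sigma_{\tilde q}\psi\rangle=\sum_{\alpha'':\,|E_{\alpha''}-E_{\alpha'}|\le1}\tilde q(E_{\alpha''}-E_\alpha)\,\langle\psi',\chi_{\alpha''}\Pi_{\alpha''}\sigma\psi\rangle.$$

Fact 1 at $\varepsilon_2$ replaces each $\chi_{\alpha''}$ by $\bar\chi$. The same expansion, now around $E_{\alpha'}$, leaves $\tilde q(E_{\alpha'}-E_\alpha)\langle\psi',\bar\chi\sigma\psi\rangle$. The difference between the two orders is negligible by fact 2. This proves (C2).

Square (C2), multiply by $Z^{-1}e^{-\beta(E_\alpha+E_{\alpha'})/2}\operatorname{rank}\Pi_\alpha$, and sum over $\alpha,\alpha'$. The result is

$$\|[\sigma_q,P]\|_\rho^2\le Z^{-1}e^{-Nc+o(N)}.$$

For $|t|,|\Omega|\le N^2$, the function $\sqrt{h(\Omega)}\,q_{\Omega,t}$ satisfies the assumption on $q$ up to a factor $O(N^2)$. In the rest of the integral (16) the commutators have polynomial norm, so that part is smaller than any exponential in $N$. This proves the first bound in (C1).

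### C.4. The variance

Let $(\ell,m)$ be $z_0$ or $z_1$, and put $\varepsilon=U_\ell(m)$. Then $r(\ell,\varepsilon)>0$. Choose sectors of dimension at least $\sqrt N$ with scaled spin tending to $\ell$. In one copy of each, take the unit vector $\psi_0$ that is constant on $\lfloor\sqrt N\rfloor$ consecutive sites with scaled position tending to $m$. Then $\|(H-N\varepsilon)\psi_0\|=o(N)$. Its projection $\psi$ onto a suitable energy window of width $o(N)$ around $N\varepsilon$ therefore satisfies $\|\psi-\psi_0\|\to0$.

Expand $\langle\psi,P\psi\rangle$ in eigenvectors and apply the two facts with $\varepsilon_1=\varepsilon_2=\varepsilon$. Fact 1 replaces each $\chi_\alpha$ by $\bar\chi$. By fact 2, the matrix elements of $\bar\chi$ between energies more than $1$ apart are negligible. Thus $\langle\psi,P\psi\rangle=\langle\psi,\bar\chi\psi\rangle+o(1)$, which tends to the colour of $(\ell,m)$.

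The points $z_0$ and $z_1$ have different colours. For each large $N$, one of them therefore has $|\langle\psi,(P-\operatorname{tr}\rho P)\psi\rangle|\ge1/3$. Since $P$ acts identically on the $d_j$ copies of the sector,

$$\|P-\operatorname{tr}\rho P\|_\rho^2\ge Z^{-1}d_j\,e^{-\beta N\varepsilon-o(N)}=Z^{-1}e^{-Nf(\ell,m)-o(N)}.$$

This is the second bound in (C1). ∎
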